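# Structure identification in panel data when the factors cannot be estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a panel regression with latent factors, groups of equal coefficients are often found by estimating each unit's coefficients and clustering the estimates. We show that homogeneity can itself remove the confounding, so that the groups can be recovered when the unrestricted model admits no consistent estimator. We assume normal factors and errors, $p\ge2$ covariates with spherical idiosyncratic noise, a known number $q$ of factors, and a fixed set of coefficient values, each shared by a positive fraction of the $n$ units.

First let the factors be common and weak, with strength $n^\tau$, $0\le\tau<1/2$, carried by many small loadings, and allow any fixed number of units with loadings of order one. Exact recovery for almost every value of these loadings and of the limiting strength matrix is possible if and only if the number of periods $T$ grows faster than $\log n$ when $q<p$, and faster than $n^{(1-2\tau)h/(h+1)}$ when $q\ge p$. Here $h=\lfloor q/(p+1)\rfloor+\lfloor(q+1)/(p+1)\rfloor$. Consistent estimation without homogeneity requires $h+1$ in place of $h$, unless $p+1$ divides $q$. All these thresholds lie below the threshold for principal components.

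Next let every unit have its own factors, with randomly oriented loadings of order one. The coefficients are then unidentified without homogeneity. With it, exact recovery is possible if and only if $q<p$ and $T$ grows faster than $n^{2/(p-q)}$.

*Key words and phrases.* Homogeneity, interactive effects, Krylov subspace, panel data, weak factors.

## 1. Introduction

Panel regressions often have to accommodate two features at once: the units respond differently to the covariates, and unobserved shocks move both the covariates and the response. For a scalar response $y_{it}$ and a $p$-dimensional covariate $X_{it}$, Ke, Li and Zhang (2016) studied the model

$$
\begin{cases}y_{it}=\alpha_i+X_{it}^{\mathrm T}\beta_i+f_t^{\mathrm T}\lambda_i+\varepsilon_{it},\\ X_{it}=\mu_i+\Gamma_if_t+\epsilon_{it},\end{cases}\qquad i=1,\dots,n,\quad t=1,\dots,T, \tag{1.1}
$$

which extends that of Bai and Li (2014) to unit-specific slopes. The latent factor $f_t$ has covariance $I_q$, and the errors $\varepsilon_{it}$ and $\epsilon_{it}$ have covariances $\sigma_{1i}^2$ and $\sigma_{2i}^2I_p$. For parsimony they imposed the homogeneity condition

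$$
\beta_{ij}=\zeta_g\quad\text{when }(i,j)\in A_g,\qquad g=1,\dots,K, \tag{1.2}
$$

where $K$, the set of distinct values $\mathcal B=\{\zeta_1,\dots,\zeta_K\}$ and the partition $\{A_g\}$ are unknown.

Their procedure estimates every $\beta_i$ by maximum likelihood, sorts the entries and segments the sorted list. Their recovery theorem assumes that the stacked errors have a covariance matrix with bounded eigenvalues, so the factors are weak. It also assumes $n\log n=o(\sqrt T)$, whereas their application has $n=595$ and $T=7$. This raises two questions. How many periods does recovery really need? And must the slopes be estimated consistently before they can be grouped?

We answer both questions for normal data, $p\ge2$, known $q$, and a fixed number $K\ge2$ of large groups. Let the factors have strength $s=n^\tau$, $0\le\tau<1/2$, carried by many small loadings. A fixed number of *dominant* units, possibly just one, have loadings of order one. The case $\tau=0$ satisfies the bounded eigenvalue assumption above. Put

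$$
T_0=\log n,\qquad T_k=(n/s^2)^{k/(k+1)}\quad(k\ge1),\qquad h=\Big\lfloor\frac q{p+1}\Big\rfloor+\Big\lfloor\frac{q+1}{p+1}\Big\rfloor .
$$

Let $h^*=h$ if $p+1$ divides $q$, and $h^*=h+1$ otherwise.

The partition can be recovered for almost every value of the nuisance parameters if and only if $T/T_h\to\infty$. Without (1.2), the slopes can be estimated consistently at almost every parameter value if and only if $T/T_{h^*}\to\infty$. For $p=2$ and $\tau=0$ the thresholds are as follows.

| $q$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Recovery of the structure | $\log n$ | $n^{1/2}$ | $n^{2/3}$ | $n^{2/3}$ | $n^{3/4}$ | $n^{4/5}$ |
| Consistent initial estimation | $n^{1/2}$ | $n^{2/3}$ | $n^{2/3}$ | $n^{3/4}$ | $n^{4/5}$ | $n^{4/5}$ |

Thus, unless $p+1$ divides $q$, insisting on consistent initial estimates costs a power of $n$. The effect is not confined to a few dominant units. If every unit has its own $q<p$ factors with randomly oriented loadings, no panel length identifies the unrestricted slopes, but the structure can be recovered exactly when $T/n^{2/(p-q)}\to\infty$.

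Grouping from initial estimates is also used by Ke, Fan and Wu (2015), Wang, Phillips and Su (2018) and Wang and Su (2021). Ando and Bai (2016) and Su and Ju (2018) treat latent groups with pervasive factors. Unit-specific slopes are studied by Pesaran (2006) and Li, Cui and Lu (2020) with pervasive factors, and by Kaddoura (2026) with $n$ fixed. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) allow weak factors, but their slope is common to all units. Principal components need $T$ of order at least $n/s^2$ [Baik, Ben Arous and Péché (2005), Onatski (2012)], and every $T_k$ is of smaller order.

Several of our ingredients have precedents.

- With several causes and few confounders, the confounding bias is unidentified but lies in a low-dimensional subspace [D'Amour (2019), Zheng, D'Amour and Franks (2021)]. Miao et al. (2023) restore identification by assuming that many coefficients vanish.
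- That a few generic linear measurements determine a discrete vector is familiar in information theory [Wu and Verdú (2010)].
- Our chain statistics adapt those of Kong and Valiant (2018), who used them to estimate explained variance from a sublinear sample and proved lower bounds for that problem. Cross-covariances between two groups of other units also appear in Kaddoura (2026).
- We use the classical link between moments and Krylov subspaces [Golub and Meurant (2010)], and the successive rotations behind tridiagonal and banded random matrix models [Dumitriu and Edelman (2002), Bloemendal and Virág (2016)].

Our procedure replaces the initial point estimate by an affine set. With $T\gg T_k$, the other units reveal $k$ matrix moments of a dominant unit's loadings. Every two moments remove $p+1$ factors. Once few enough factors remain, the slope is confined to a proper affine subspace, which almost always contains only one point of the finite set $\mathcal B^p$.

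Section 2 describes the procedure and Section 3 states the results. Section 4 concerns computation, and Section 5 discusses limitations. The conditions and all proofs are in Section 6.

## 2. Estimation procedure

Let $m=p+1$ and write $q=\kappa m+r$ with $0\le r\le p$. Then $h=2\kappa$ if $r<p$, and $h=2\kappa+1$ if $r=p$. Under (1.1), the vector $Z_{it}=(X_{it}^{\mathrm T},y_{it})^{\mathrm T}$ is a constant plus $L_if_t$ plus an error with covariance $\Psi_i$, where

$$
L_i=\begin{pmatrix}\Gamma_i\\ \beta_i^{\mathrm T}\Gamma_i+\lambda_i^{\mathrm T}\end{pmatrix},\qquad
\Psi_i=\begin{pmatrix}\sigma_{2i}^2I_p&\sigma_{2i}^2\beta_i\\ \sigma_{2i}^2\beta_i^{\mathrm T}&\sigma_{2i}^2\|\beta_i\|^2+\sigma_{1i}^2\end{pmatrix}. \tag{2.1}
$$

Its covariance is $\Omega_i=L_iL_i^{\mathrm T}+\Psi_i$, with sample version $\hat\Omega_i$. For a matrix partitioned as in (2.1), put $b(\Omega)=\Omega_{xx}^{-1}\Omega_{xy}$, so that $\beta_i=b(\Psi_i)$.

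Let $H$ be the limit of $s^{-1}\sum L_l^{\mathrm T}L_l$ over the non-dominant units, and set
$$\delta=(\log n/T)^{1/4}+(\log n)^{-1/2}.$$

**Step 1: Initial estimation.** Flag unit $i$ if the largest and smallest eigenvalues of $\hat\Omega_{i,xx}$ differ by more than $\delta$. An unflagged unit receives the one-point candidate set $\hat{\mathcal S}_i=\{b(\hat\Omega_i)\}$.

Divide the unflagged units into two halves by independent fair coins. Fix a flagged unit and drop its index. For $k\ge1$, split the periods into $k+1$ folds of nearly equal length, numbered $0,\dots,k$. Let $\mathcal G_0$ and $\mathcal G_{k+1}$ both be the flagged unit, and let $\mathcal G_1,\dots,\mathcal G_k$ alternate between the two halves. Let $\hat C_a$ be the sample cross-covariance, on fold $a$, between the stacked observations of $\mathcal G_a$ and those of $\mathcal G_{a+1}$.

Define $\hat M_k$ as the symmetric part of $\hat C_0\hat C_1\cdots\hat C_k$. Up to the factor $(s/2)^k$, it estimates
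$$M_k=LH^kL^{\mathrm T}.$$

Now define

$$
\begin{aligned}
\Omega^\circ&=\Omega-(M_1,\dots,M_\kappa)\big[(M_{a+b})_{a,b=1}^\kappa\big]^{-1}(M_1,\dots,M_\kappa)^{\mathrm T},\\
Q&=M_1-(M_2,\dots,M_{\kappa+1})\big[(M_{a+b+1})_{a,b=1}^\kappa\big]^{-1}(M_2,\dots,M_{\kappa+1})^{\mathrm T},
\end{aligned} \tag{2.2}
$$

where nothing is subtracted if $\kappa=0$. The population candidate set is

$$
\mathcal S=\begin{cases}b(\Omega^\circ)+\operatorname{span}\{\text{the }r\text{ leading eigenvectors of }\Omega^\circ_{xx}\},&r<p,\\ -\omega+\operatorname{span}\{\Omega^\circ_{xx}\omega+\Omega^\circ_{xy}\},&r=p.\end{cases} \tag{2.3}
$$

Here $(\omega^{\mathrm T},1)^{\mathrm T}$ is the eigenvector of $Q$ for its smallest eigenvalue. We obtain $\hat{\mathcal S}_i$ by substituting $\hat\Omega_i,\hat M_1,\dots,\hat M_h$, with an arbitrary choice if a formula is undefined. Multiplying each $M_k$ by $c^k$, $c>0$, leaves (2.3) unchanged, so $s$ need not be known.

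**Step 2: Detection of homogeneity.** For a finite set $\mathcal T\subset\mathbb R$, let

$$
\mathcal L(\mathcal T)=\frac1n\sum_{i=1}^n\min\Big\{1,\ \min_{b\in\mathcal T^p}\operatorname{dist}(b,\hat{\mathcal S}_i)\Big\}.
$$

For $K'=1,2,\dots$, let $\mathcal T_{K'}$ minimise $\mathcal L$, to within $1/T$, over sets of at most $K'$ points. Let $\hat K$ be the first $K'$ with $\mathcal L(\mathcal T_{K'})\le\delta$. Assign to unit $i$ the point of $\mathcal T_{\hat K}^p$ closest to $\hat{\mathcal S}_i$. Pairs $(i,j)$ with the same assigned value form an estimated group.

**Step 3: Final estimation.** Impose the estimated partition and compute $\hat\zeta_1,\dots,\hat\zeta_{\hat K}$ by pooled least squares with unit intercepts, ignoring the factors.

## 3. Asymptotic results

We consider three cases:

1. *Overfitting case:* (1.2) is not assumed.
2. *Correct fitting case:* (1.2) holds and is used.
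3. *Unit-specific factor case:* (1.2) holds, but the factors need not be common.

The parameter point of a dominant unit is $\vartheta=(\beta,L,\sigma_1^2,\sigma_2^2,H)$. Section 6.1 defines *regular* points by explicit nondegeneracy conditions. A regular point is *separated* if $\mathcal S\cap\mathcal B^p=\{\beta\}$. By Lemma 2, for each slope the point is regular for Lebesgue almost every $(L,H)$, and for each slope in $\mathcal B^p$ it is also separated for almost every $(L,H)$.

For the lower bounds, unit 1 is the only dominant unit. We say that a method *fails at* $\vartheta$ if it is inconsistent along some sequence of panels that satisfies the conditions of the theorem and in which unit 1 has parameter point $\vartheta$. The method may know $\tau$ and the position of the dominant unit.

**Theorem 1 (Overfitting case).** *Assume Conditions 1 and 2 in Section 6.1.*

(i) *If $T/T_{h^*}\to\infty$, there are estimators $\tilde\beta_i$ with $\max_i\|\tilde\beta_i-\beta_i\|\to0$ in probability whenever all dominant units are regular. They use neither $\tau$ nor the positions of the dominant units.*

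(ii) *If $T/T_{h^*}\not\to\infty$, the set of points at which any given estimator of $\beta_1$ fails is not a null set.*

Unless $p+1$ divides $q$, homogeneity lowers this threshold.

**Theorem 2 (Correct fitting case).** *Assume Conditions 1–3 in Section 6.1.*

(i) *Let $T/T_h\to\infty$, and let all dominant units be regular and separated. With probability tending to one, $\hat K=K$ and the estimated partition is $\{A_g\}$. If also $s^2T/n\to0$, then*

$$
\big(v_g^{-1/2}(\hat\zeta_g-\zeta_g)\big)_{g=1}^K\xrightarrow{D}N(0,I_K),\qquad
v_g=\frac{\sum_{(i,j)\in A_g}\sigma_{1i}^2\sigma_{2i}^2}{(T-1)\big(\sum_{(i,j)\in A_g}\sigma_{2i}^2\big)^2}.
$$

(ii) *Let $T/T_h\not\to\infty$. Take any estimator of the partition, which may know $\mathcal B$, and any distinct $\beta,\beta'\in\mathcal B^p$. For at least one of these two slopes, the set of $(L,\sigma_1^2,\sigma_2^2,H)$ at which the estimator fails is not a null set.*

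The limit in (i) has rate $\sqrt{nT}$. It is the limit that pooled least squares would have if the partition were known and the factors absent.

Some loadings must be excluded in Theorem 2(i). Indeed $h<q$, and the least favourable loadings require $T\gg T_q$.

**Proposition 1 (Exceptional loadings).** *Assume Conditions 1 and 2, with $\tau$ known and unit 1 the only dominant unit. If $T/T_q\to\infty$, any two points with different slopes can be tested consistently against each other. Otherwise, for any two distinct slopes, there are points with these slopes that cannot.*

Finally, replace $f_t$ in (1.1) by $f_{it}$, with arbitrary dependence across units. All $n$ units may now be confounded, and the total number of factors may be $nq$. For $q<p$, give every unit the candidate set

$$
\hat{\mathcal S}_i=b(\hat\Omega_i)+\operatorname{span}\{\text{the }q\text{ leading eigenvectors of }\hat\Omega_{i,xx}\}. \tag{3.1}
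$$

**Theorem 3 (Unit-specific factor case).** *Assume Conditions 3 and 4 in Section 6.1.*

(i) *If $q<p$ and $T/n^{2/(p-q)}\to\infty$, Step 2 applied to (3.1) recovers $K$ and the partition with probability tending to one.*

(ii) *If $q<p$ and $T/n^{2/(p-q)}\not\to\infty$, or if $q\ge p$, every estimator of the partition is inconsistent along some sequence satisfying these conditions.*

The proof also shows that, without homogeneity, the slopes in this case are unidentified for every $q\ge1$ and every $T$.

## 4. Computational algorithm

The large matrices $\hat C_a$ need not be formed. Multiplying the chain from right to left by the data matrices costs $O(nT)$ operations per flagged unit. Formulas (2.2) and (2.3) involve only matrices of fixed size.

In the setting of Theorem 2, the minimisation in Step 2 can be avoided. Sort the entries of the unflagged estimates, cut the list at gaps larger than $\delta$, and take the mean of each segment. By (6.1) below, this estimates $\mathcal B$ consistently. Each flagged unit then needs $\hat K^p$ distance evaluations.

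In the setting of Theorem 3, Step 2 minimises a Lipschitz function of $K'$ real variables.

## 5. Discussion

In the settings considered here, homogeneity supplies identifying information as well as reducing variance, and a two-stage method can lose that information in its first stage.

The results have limits. The thresholds are for normal data, and higher cumulants may carry more information under other laws. The spherical covariance of $\epsilon_{it}$ is used throughout. The number $q$ is known, and in Theorems 1 and 2 all factors have the same order of strength. The guarantees in those theorems are pointwise, so long panels may be needed near the exceptional set. Their lower bounds use one dominant unit, and several such units may help by acting as proxies for one another. We have not studied finite-sample performance.

## 6. Technical conditions and proofs of the theoretical results

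Throughout, $n\to\infty$ and $T=T(n)$. The letters $C$ and $c$ denote positive constants that do not depend on $n$, and $A^+$ is the Moore–Penrose inverse of $A$.

### 6.1. Technical conditions

**Condition 1.** The integers $p\ge2$ and $q\ge1$ are fixed and known. All $f_t$, $\epsilon_{it}$ and $\varepsilon_{it}$ are independent and centred normal, with covariances $I_q$, $\sigma_{2i}^2I_p$ and $\sigma_{1i}^2$. The quantities $\|\beta_i\|$, $\sigma_{1i}^{\pm1}$ and $\sigma_{2i}^{\pm1}$ are bounded uniformly in $i$ and $n$.

**Condition 2.** We have $s=n^\tau$ for a fixed $\tau\in[0,1/2)$. There is a fixed finite set $\mathcal D$ of dominant units whose parameters do not change with $n$. For a positive definite matrix $H$,

$$
s^{-1}\sum_{l\notin\mathcal D}L_l^{\mathrm T}L_l\to H,\qquad \max_{l\notin\mathcal D}\|L_l\|^2=O(1/\log n).
$$

**Condition 3.** Equation (1.2) holds with fixed $K\ge2$ and fixed $\mathcal B$, and $\liminf|A_g|/n>0$ for each $g$.

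**Condition 4.** Model (1.1) holds with $f_{it}$ in place of $f_t$, and the following are satisfied.

(i) $\Gamma_i=O_i\Gamma_i^0$, where the $O_i$ are independent Haar orthogonal $p\times p$ matrices. The $\Gamma_i^0$ are nonrandom, with all $\min(p,q)$ singular values in $[C^{-1},C]$.

(ii) The slopes are nonrandom. The $\lambda_i$ and the error variances may depend on $O_1,\dots,O_n$, and $\|\lambda_i\|\le C$.

(iii) Given $O_1,\dots,O_n$, each unit separately satisfies Condition 1, with common nonrandom bounds. Dependence between units is unrestricted.

To define regularity, let $\mathcal K_a$ be the column space of $(HL^{\mathrm T},\dots,H^aL^{\mathrm T})$, with $\mathcal K_0=\{0\}$, and let $P_a$ be the orthogonal projection onto it. Put $\tilde L_a=L(I-P_a)$ and $\tilde L=\tilde L_\kappa$. Let $\tilde\Gamma$ be the first $p$ rows of $\tilde L$, and $\tilde\ell^{\mathrm T}$ its last row. A point is *regular* if:

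- (R1) $\Gamma\Gamma^{\mathrm T}$ is not a multiple of $I_p$;
- (R2) the first $q$ columns of $(HL^{\mathrm T},H^2L^{\mathrm T},\dots)$ are linearly independent;
- (R3) $\tilde\Gamma$ has rank $r$;
- (R4) $\beta+\omega\ne0$ when $r=p$.

Lemma 2 shows that $\omega$ is well defined under (R2) and (R3).

### 6.2. Proofs of the main theoretical results

We begin with two observations used in both Theorem 1 and Theorem 2.

*Screening.* Let $T/\log n\to\infty$. Normal concentration and a union bound give $\max_i\|\hat\Omega_i-\Omega_i\|=O_P(\sqrt{\log n/T})$. Also $\max_{l\notin\mathcal D}\|\Omega_l-\Psi_l\|=O(1/\log n)$. Both orders are $o(\delta)$, and $\delta\to0$. Under (R1) it follows that

$$
P(\text{the flagged set is }\mathcal D)\to1,\qquad \max_{l\notin\mathcal D}\|b(\hat\Omega_l)-\beta_l\|=o_P(\delta). \tag{6.1}
$$

We may therefore analyse the chains as if the halves were formed from the units outside $\mathcal D$.

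*Pairing.* Let $k\ge1$ and $T/T_k\not\to\infty$. Suppose that a smooth map $\varphi$ sends a nonempty open parameter set $U$ into a parameter space of the same dimension, and has a smooth left inverse. Suppose also that $\vartheta$ and $\varphi(\vartheta)$ always have different slopes but the same $\Omega,M_1,\dots,M_{k-1}$.

A method that is consistent at both points would give a consistent test between them, contrary to Lemma 5. Its failure set $\mathcal F$ therefore satisfies $U\subset\mathcal F\cup\varphi^{-1}(\mathcal F)$. The left inverse carries null sets to null sets, so $\mathcal F$ is not null.

**Proof of Theorem 1.** (i) By (6.1), only the dominant units remain. By Lemma 1, it suffices to express $\beta$ as a function of $\Omega,M_1,\dots,M_{h^*}$ that is continuous at the true values and invariant under $M_k\mapsto c^kM_k$. We use Lemma 2(i).

- If $r=0$, then $\beta=b(\Omega^\circ)$.
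- If $1\le r<p$, then $\sigma_2^2$ is the smallest eigenvalue of $\Omega^\circ_{xx}$. Project the last coordinate vector onto the span of the eigenvectors for the $m-r$ smallest eigenvalues of $Q$, and rescale the result to the form $(\omega^{\mathrm T},1)^{\mathrm T}$. Then $\beta=\sigma_2^{-2}(\Omega^\circ_{xx}\omega+\Omega^\circ_{xy})-\omega$.
- If $r=p$, let $W$ be the invertible matrix formed by the columns in (R2). Then $LL^{\mathrm T}=LW(W^{\mathrm T}W)^{-1}(LW)^{\mathrm T}$. The entries of $LW$ and $W^{\mathrm T}W$ are entries of $M_1,\dots,M_{2\kappa+2}$, and $\beta=b(\Omega-LL^{\mathrm T})$.

These formulas use moments up to orders $2\kappa$, $2\kappa+1$ and $2\kappa+2$, respectively. In each case that order is $h^*$.

(ii) Apply the pairing argument with $k=h^*$ in a neighbourhood of a regular point.

- If $r=0$, use Lemma 4(ii) with $a=\kappa-1$. Take $E$ to be the change in $\Psi$ caused by adding a small fixed $d\ne0$ to $\beta$, with the variances unchanged.
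- If $1\le r<p$, use Lemma 4(i) with $d=\tilde\Gamma\tilde\Gamma^{\mathrm T}x$, where $x$ is a small fixed vector with $\tilde\Gamma^{\mathrm T}x\ne0$.
- If $r=p$, use Lemma 4(ii) with $a=\kappa$ and $E=tJJ^{\mathrm T}$, where $J=(I_p,-\omega)^{\mathrm T}$ and $t\neq0$ is small and fixed. The range of $J$ is that of $\tilde L$. The slope changes by $-t(\beta+\omega)/(\sigma_2^2+t)$, which is nonzero by (R4).

Each map preserves $\Omega,M_1,\dots,M_{h^*-1}$. The second also preserves $\tilde\Gamma$, and the third preserves $\omega$. Reversing the sign of $d$, $x$ or $t$ therefore gives the required left inverse. □

**Proof of Theorem 2.** (i) By (6.1), with probability tending to one all but $|\mathcal D|$ candidate sets are points, uniformly within $o_P(\delta)$ of the true slopes. Lemma 3 applies, so $\hat K=K$ with probability tending to one and $\mathcal T_K$ is consistent for $\mathcal B$. By (6.1) again, all non-dominant units are correctly assigned.

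For a dominant unit, Lemmas 1 and 2(i) give $\operatorname{dist}(b,\hat{\mathcal S}_i)\to\operatorname{dist}(b,\mathcal S_i)$ in probability, locally uniformly in $b$. The limit is zero at $\beta_i$. By separation, it is positive at the other points of $\mathcal B^p$. These finitely many units are thus also correctly assigned.

For the limit law we may use the true partition. Let $D_i$ be the zero-one matrix with $\beta_i=D_i\zeta$, where $\zeta=(\zeta_1,\dots,\zeta_K)^{\mathrm T}$. An orthogonal transformation of time removes the intercepts and leaves $T-1$ independent periods. Stacking these periods, $X_i=F\Gamma_i^{\mathrm T}+\epsilon_i$ and

$$
\hat\zeta-\zeta=\Big(\sum_iD_i^{\mathrm T}X_i^{\mathrm T}X_iD_i\Big)^{-1}\sum_iD_i^{\mathrm T}X_i^{\mathrm T}(F\lambda_i+\varepsilon_i).
$$

We have $\sum_i(\|\Gamma_i\|^2+\|\lambda_i\|^2)=O(s)$. In both sums, the terms quadratic in $F$ are therefore $O_P(Ts)$, and those linear in $F$ are $O_P(\sqrt{Ts})$. Both are $o_P(\sqrt{nT})$.

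The first sum is $(T-1)\operatorname{diag}_g(\sum_{A_g}\sigma_{2i}^2)+O_P(\sqrt{nT})$. The leading part of the second is $\sum_iD_i^{\mathrm T}\epsilon_i^{\mathrm T}\varepsilon_i$, with covariance $(T-1)\operatorname{diag}_g(\sum_{A_g}\sigma_{1i}^2\sigma_{2i}^2)$. Its summands are independent and centred, with fourth moments $O(T^2)$. Lyapunov's theorem gives the limit.

(ii) Fix slopes for units $2,\dots,n$ that satisfy Condition 3. The partition then determines $\beta_1$.

Suppose first that $h\ge1$. We pair the parameter space with slope $\beta$ with the parameter space with slope $\beta'$. Take $(L,H)$ near a regular value, $\sigma_1^2$ near one, and $\sigma_2^2$ small.

- If $r=p$, use Lemma 4(i) with $d=\beta'-\beta$. This is allowed because $\tilde\Gamma$ has rank $p$.
- If $r<p$, then $\kappa\ge1$. Use Lemma 4(ii) with $a=\kappa-1$, taking $E$ to be the change in $\Psi$ caused by replacing $\beta$ with $\beta'$. Here $E=O(\sigma_2^2)$.

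Both maps preserve $\Omega,M_1,\dots,M_{h-1}$, so the pairing argument applies.

Suppose now that $h=0$, so that $T\le C\log n$ along a subsequence. Take any point for unit 1 and any admissible loadings for the other units. Give those units variances $\sigma_{2l}^2=1$ and $\sigma_{1l}^2=\sigma^2$. For each $l\ge2$, form an alternative by changing $\beta_{l1}$ to another value in $\mathcal B$, keeping $L_l$ fixed.

The resulting $n-1$ partitions are distinct. Even if the factors are observed, the Kullback–Leibler divergence of each alternative from the original panel is at most $CT/\sigma^2$. For a large fixed $\sigma$, this is at most $(\log n)/4$. By Fano's inequality, the error probability is at least $3/4-o(1)$ under some alternative. □

**Proof of Proposition 1.** For the first claim, Lemma 1 reduces the task to showing that equal $\Omega,M_1,\dots,M_q$ force equal slopes. For every integer $k$, put $D_k=LH^kL^{\mathrm T}-L'H'^kL'^{\mathrm T}$.

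The block matrix $(D_{q-a-b})_{a,b=0}^q$ is a difference of two matrices of rank at most $q$. Its blocks above the antidiagonal vanish, and those on the antidiagonal equal $D_0$. Hence $(q+1)\operatorname{rank}D_0\le2q$, so $\operatorname{rank}D_0\le1$.

The $xx$ block of $D_0=\Psi'-\Psi$ is a multiple of $I_p$, and so it vanishes because $p\ge2$. A symmetric matrix of rank at most one with zero $xx$ block also has zero $xy$ block. Thus $\beta=\beta'$.

For the second claim, let $H=\operatorname{diag}(\eta_1,\dots,\eta_q)$ have distinct positive entries. Solve the Vandermonde system $\sum_aw_a=1$ and $\sum_aw_a\eta_a^k=0$ for $1\le k<q$. Put $d=\beta'-\beta$ and $\bar\beta=(\beta+\beta')/2$.

Take unit variances and $\Gamma=d\mathbf 1^{\mathrm T}$. Let the last row of $L$ be $(\Gamma^{\mathrm T}\bar\beta\pm w/2)^{\mathrm T}$, with the plus sign for $\beta$ and the minus sign for $\beta'$. After $y$ is replaced by $y-\bar\beta^{\mathrm T}X$, the $xx$ and $yy$ blocks of $\Omega,M_1,\dots,M_{q-1}$ agree at the two points, and all their $xy$ blocks vanish. Lemma 5 applies with $k=q$. □

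**Proof of Theorem 3.** Let $\Pi_i$ project onto the orthogonal complement of the range of $\Gamma_i$. If $q<p$ and $d\ne0$ is fixed, then $\|\Pi_id\|^2/\|d\|^2$ has the beta law with parameters $(p-q)/2$ and $q/2$. Therefore

$$
cx^{p-q}\le P(\|\Pi_id\|\le x)\le Cx^{p-q},\qquad 0<x\le1. \tag{6.2}
$$

(i) Put $e_i=\|\hat\Omega_i-\Omega_i\|$. For every fixed $a\ge1$, we have $E(e_i^a\mid O_1,\dots,O_n)\le CT^{-a/2}$.

The vector $b(\Omega_i)-\beta_i=\Omega_{i,xx}^{-1}\Gamma_i\lambda_i$ lies in the range of $\Gamma_i$, and $\Omega_{i,xx}$ has a gap of at least $c$ after its $q$th eigenvalue. Let $\hat\Pi_i$ project onto the orthogonal complement of the span in (3.1). The usual perturbation bounds for eigenspaces and inverses give

$$
\|\hat\Pi_i-\Pi_i\|+\min\{1,\operatorname{dist}(\beta_i,\hat{\mathcal S}_i)\}\le Ce_i .
$$

We check (6.3). Fix a finite $c_1$-net of the unit sphere. If $\|\hat\Pi_iu\|<c_1$ and $\|\hat\Pi_i-\Pi_i\|\le c_1$, then $\|\Pi_iu_0\|<3c_1$ for the net point $u_0$ nearest to $u$. The proportion of units with $\|\hat\Pi_i-\Pi_i\|>c_1$ is $o_P(1)$. By (6.2) and the law of large numbers, the supremum in (6.3) is at most $Cc_1^{p-q}+o_P(1)$.

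Lemma 3 now shows that $\hat K=K$ with probability tending to one, and that the values are estimated with error $O_P(T^{-1/2})$.

On the event that this error is at most $AT^{-1/2}$, unit $i$ can be misassigned only if
$$\|\Pi_id\|\le C(e_i+AT^{-1/2})$$
for some nonzero $d$ in the finite set $\mathcal B^p-\mathcal B^p$. Conditional Markov's inequality with $a=p-q+1$, followed by (6.2), gives

$$
P(\|\Pi_id\|\le Ce_i)\le E\min\{1,\ CT^{-a/2}\|\Pi_id\|^{-a}\}\le CT^{-(p-q)/2}.
$$

So the probability of any misassignment on this event is at most $C(1+A^{p-q})nT^{-(p-q)/2}$, which tends to zero. Letting $A\to\infty$ proves (i).

(ii) Take independent units, zero intercepts, $\sigma_{2i}=1$, and all singular values of $\Gamma_i^0$ equal to one. Fix the slopes of the last $\lceil n/2\rceil$ units so that Condition 3 holds. Choose distinct $\beta,\beta+d\in\mathcal B^p$. For each remaining unit, a fair coin independent of $O_i$ selects one of

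$$
(\beta_i,\lambda_i,\sigma_{1i}^2)=\big(\beta,\ 0,\ 1+2\|\Gamma_i^{\mathrm T}d\|^2\big),\qquad (\beta_i,\lambda_i,\sigma_{1i}^2)=\big(\beta+d,\ -2\Gamma_i^{\mathrm T}d,\ 1\big).
$$

Given $O_i$, we have $E(f_{it}\mid X_{it})=\Gamma_i^{\mathrm T}X_{it}/2$ and $\operatorname{cov}(f_{it}\mid X_{it})=I-\Gamma_i^{\mathrm T}\Gamma_i/2$. The two choices therefore give the same law of $X_{it}$ and the same conditional variance of $y_{it}$. The conditional means differ by $X_{it}^{\mathrm T}\Pi_id$, so the divergence between the two choices is at most $T\|\Pi_id\|^2/2$. It is zero for any $d$ in the range of $\Gamma_i$, which proves nonidentification without homogeneity.

If $q\ge p$, then $\Pi_i=0$ and the coins can only be guessed. If $q<p$, then by (6.2) and Pinsker's inequality each coin has Bayes error at least $cT^{-(p-q)/2}$, even when $O_i$ is revealed. By independence, the probability of recovering all coins is at most
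$$(1-cT^{-(p-q)/2})^{\lfloor n/2\rfloor},$$
which is bounded away from one along a subsequence. The same bound holds for some deterministic choice of the coins. □

### 6.3. Proofs of some technical lemmas

**Lemma 1.** *Assume Conditions 1 and 2, and form the halves from the units outside $\mathcal D$. If $k\ge1$ and $T/T_k\to\infty$, then $(2/s)^k\hat M_k\to M_k$ in probability for each dominant unit.*

**Proof.** Let $\Lambda_a$ and $\Sigma_a$ be the stacked loading matrix and the covariance matrix of $\mathcal G_a$. Under the random division, each entry of $s^{-1}\Lambda_a^{\mathrm T}\Lambda_a$, $1\le a\le k$, has variance at most $s^{-2}\sum_{l\notin\mathcal D}\|L_l\|^4\to0$. Hence these matrices converge in probability to $H/2$.

Condition on the division. Then $\hat C_a=C_a+\Delta_a$, where $C_a=\Lambda_a\Lambda_{a+1}^{\mathrm T}$ and the $\Delta_a$ are independent and centred. The mean of the chain, multiplied by $(2/s)^k$, therefore converges to $M_k$.

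For fixed vectors $u$ and $v$, normality gives
$$E(u^{\mathrm T}\Delta_av)^2\le CT^{-1}(u^{\mathrm T}\Sigma_au)(v^{\mathrm T}\Sigma_{a+1}v).$$
For $1\le a\le k$, we have $\|\Lambda_a^{\mathrm T}\Sigma_a\Lambda_a\|\le Cs^2$ and $\operatorname{tr}\Sigma_a^2\le C(s^2+n)$. It follows that

$$
E\,(\hat C_av)^{\mathrm T}\Sigma_a(\hat C_av)\le C(s^2+n/T)\,v^{\mathrm T}\Sigma_{a+1}v .
$$

The chain minus its mean equals $\sum_{a=0}^kC_0\cdots C_{a-1}\Delta_a\hat C_{a+1}\cdots\hat C_k$. An entry of term $a$ has the form $u^{\mathrm T}\Delta_av$. Here $u$ is nonrandom with $u^{\mathrm T}\Sigma_au\le Cs^{2a}$, and $v$ is independent of $\Delta_a$ with $Ev^{\mathrm T}\Sigma_{a+1}v\le C(s^2+n/T)^{k-a}$.

After division by $s^k$, each entry of the chain thus has variance at most

$$
CT^{-1}\{1+n/(Ts^2)\}^k\le C\{T^{-1}+(T_k/T)^{k+1}\}\to0.\qquad\square
$$

**Lemma 2.** (i) *Under (R2) and (R3), $\Omega^\circ=\Psi+\tilde L\tilde L^{\mathrm T}$. The matrix $Q$ is positive semidefinite of rank $r$, with kernel $\ker\tilde L^{\mathrm T}$. This kernel contains a vector $(\omega^{\mathrm T},1)^{\mathrm T}$, and every such vector satisfies*
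$$\Omega^\circ_{xx}\omega+\Omega^\circ_{xy}=\sigma_2^2(\beta+\omega).$$
*At a regular point, $\mathcal S=\beta+\operatorname{range}\tilde\Gamma$ if $r<p$, and $\mathcal S=\beta+\operatorname{span}\{\beta+\omega\}$ if $r=p$. Formula (2.3) is continuous in its inputs there.*

(ii) *The regular points form an open set. For each $\beta$, almost every $(L,H)$ gives a regular point. For each $\beta\in\mathcal B^p$, almost every $(L,H)$ gives a separated point.*

**Proof.** (i) With $W=(HL^{\mathrm T},\dots,H^\kappa L^{\mathrm T})$, the matrices inverted in (2.2) are $W^{\mathrm T}W$ and $W^{\mathrm T}HW$. Hence

$$
\Omega^\circ=\Omega-LP_\kappa L^{\mathrm T},\qquad v^{\mathrm T}Qv=\min_{w\in\mathcal K_\kappa}(L^{\mathrm T}v-w)^{\mathrm T}H(L^{\mathrm T}v-w).
$$

This gives the formula for $\Omega^\circ$ and the kernel of $Q$.

Since $\dim\mathcal K_\kappa^\perp=r$, (R3) shows that the rows of $\tilde\Gamma$ span $\mathcal K_\kappa^\perp$. So $\tilde L$ has rank $r$, and $\tilde\ell=-\tilde\Gamma^{\mathrm T}\omega$ for some $\omega$. For $v=(\omega^{\mathrm T},1)^{\mathrm T}$ we get $\Omega^\circ v=\Psi v$. The first $p$ rows are the stated identity, and they give $\mathcal S$ when $r=p$.

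When $r<p$, the leading $r$-dimensional eigenspace of $\Omega^\circ_{xx}=\sigma_2^2I+\tilde\Gamma\tilde\Gamma^{\mathrm T}$ is the range of $\tilde\Gamma$. It contains
$$b(\Omega^\circ)-\beta=(\Omega^\circ_{xx})^{-1}\tilde\Gamma(\tilde\ell-\tilde\Gamma^{\mathrm T}\beta).$$
Continuity follows from the eigenvalue gaps and (R4).

(ii) Openness holds because the ranks in (R2) and (R3) are maximal. Condition (R2) says that a polynomial in $(L,H)$ is nonzero. Condition (R3) holds if the first $r$ columns of $\Gamma^{\mathrm T}$, together with those of $W$, form a basis, which is another such condition.

Neither polynomial vanishes identically. To see this, take $H$ diagonal with distinct entries. Let the rows of $L$ be indicators of disjoint sets, the first $r$ of size $\kappa+1$ and the others of size $\kappa$. Up to sign and positive factors, both determinants are then products of Vandermonde determinants. Condition (R1) also holds almost everywhere, because $p\ge2$.

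Fix $H$ such that (R2) and (R3) hold for almost every $L$. Give $L$ independent standard normal entries, and fix $d\ne0$. Left multiplication by an orthogonal matrix preserves both the law of $L$ and the space $\mathcal K_\kappa$.

If $r<p$, rotating the first $p$ rows shows that the range of $\tilde\Gamma$ is a uniformly distributed proper subspace. It contains $d$ with probability zero.

If $r=p$, then $\ker\tilde L^{\mathrm T}$ is a uniformly distributed line, so $\omega$ has a density on $\mathbb R^p$. Since $p\ge2$, the event $\beta+\omega\in\operatorname{span}\{d\}$ has probability zero. This also gives (R4).

Separation involves only finitely many $d$, so Fubini's theorem completes the proof. □

**Lemma 3.** *Assume Condition 3 and $\delta\to0$. Let $\hat\Pi_i$ project onto the orthogonal complement of the direction space of $\hat{\mathcal S}_i$, and put*
$$\bar e=n^{-1}\sum_i\min\{1,\operatorname{dist}(\beta_i,\hat{\mathcal S}_i)\}.$$
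*Suppose that $\bar e=o_P(\delta)$, and that for every $\eta>0$ there is $c_1>0$ with*

$$
P\Big(\sup_{\|u\|=1}n^{-1}\#\{i:\|\hat\Pi_iu\|<c_1\}\le\eta\Big)\to1. \tag{6.3}
$$

*Then, with probability tending to one, $\hat K=K$ and $\max_g\operatorname{dist}(\zeta_g,\mathcal T_K)\le C(\bar e+1/T)$.*

**Proof.** There is $c_0>0$ such that each $\zeta_g$ is an entry of a slope vector shared by at least $c_0n$ units. Work on the event in (6.3) with $\eta=c_0/(2K^p)$.

Let $|\mathcal T|\le K$ and $x=\max_g\operatorname{dist}(\zeta_g,\mathcal T)$. Some frequent slope vector $\beta$ is at distance at least $x$ from all of $\mathcal T^p$. At least $c_0n/2$ units with this slope satisfy $\|\hat\Pi_i(b-\beta)\|\ge c_1x$ for every $b\in\mathcal T^p$. The triangle inequality gives

$$
\mathcal L(\mathcal T)\ge(c_0/2)\min(1,c_1x)-\bar e .
$$

If $|\mathcal T|<K$, then $x$ is at least half the smallest gap in $\mathcal B$. So, with probability tending to one, every such set has loss greater than $\delta$. On the other hand, $\mathcal L(\mathcal T_K)\le\bar e+1/T=o_P(\delta)$. Both claims follow. □

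**Lemma 4.** *Let $\vartheta$ be regular.*

(i) *Let $d\in\operatorname{range}\tilde\Gamma$, with $\sigma_2^2\|d\|(1+\|\beta\|+\|d\|)$ small. There is a point with slope $\beta+d$ and the same $\Omega,M_1,\dots,M_{2\kappa}$, $\tilde\Gamma$ and $\sigma_2^2$.*

(ii) *Let $a\in\{\kappa-1,\kappa\}$, $a\ge0$, and $R=\tilde L_a\tilde L_a^{\mathrm T}$. The matrix $R$ is nonsingular if $a=\kappa-1$. Let $E$ be small and symmetric, with range contained in that of $R$, and suppose that $\Psi+E$ has the form (2.1). There is a point with $\Psi'=\Psi+E$, the same $\Omega,M_1,\dots,M_{2a+1}$, and the same range of $R$.*

*The smallness required is locally uniform in $(L,H,\sigma_1^2)$. Both constructions are smooth, and each is undone by the same construction with $-d$ or $-E$.*

**Proof.** Write $w_b=H^bL^{\mathrm T}$, and let $e_m$ be the last coordinate vector of $\mathbb R^m$.

(i) Put $u=\sigma_2^2\tilde\Gamma^+d$. Then $u\in\mathcal K_\kappa^\perp$ and $\Gamma u=\sigma_2^2d$. If $\kappa\ge1$, let $z\in\mathcal K_\kappa$ be the unique vector with $z^{\mathrm T}w_1=e_m^{\mathrm T}$ and $z^{\mathrm T}w_b=0$ for $2\le b\le\kappa$. If $\kappa=0$, put $z=0$. Set

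$$
L'=L-e_mu^{\mathrm T},\qquad H'^{-1}=H^{-1}-uz^{\mathrm T}-zu^{\mathrm T},\qquad \beta'=\beta+d .
$$

The blocks $\Omega_{xx}$ and $\Omega_{xy}$ are unchanged. Choose $\sigma_1'^2$ so that $\Omega_{yy}$ is unchanged too. Smallness keeps $\sigma_1'^2$ positive and $H'$ positive definite.

For $\kappa\ge1$, we have $H'^{-1}w_1=L'^{\mathrm T}$ and $H'^{-1}w_b=w_{b-1}$ for $2\le b\le\kappa$. Thus $H'^bL'^{\mathrm T}=w_b$ for $1\le b\le\kappa$. Inner products of these matrices give $M_2,\dots,M_{2\kappa}$, and $M_1'=L'w_1=M_1$. The objects $\mathcal K_\kappa$, $\tilde\Gamma$ and $z$ are unchanged, so using $-d$ reverses the construction.

(ii) Multiplying the columns in (R2) by $H^{-1}$ shows that the columns of $(w_0,\dots,w_{\kappa-1})$ are independent. Hence $R$ is nonsingular for $a=\kappa-1$.

Let $\Pi$ project onto the range of $R$, and set

$$
A=(R-E)^{1/2}(R^{1/2})^+,\quad G=I+\tilde L_a^+(A-\Pi)\tilde L_a,\quad L'=LG,\quad H'=G^{-1}HG^{-\mathrm T}.
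$$

The matrix $G$ is invertible, both $G$ and $G^{\mathrm T}$ fix $\mathcal K_a$ pointwise, and $\tilde L_aG=A\tilde L_a$. Therefore
$$L'L'^{\mathrm T}=LP_aL^{\mathrm T}+ARA^{\mathrm T}=LL^{\mathrm T}-E,$$
so $\Omega$ is unchanged.

Directly, $M_1'=M_1$. For $a\ge1$, we have $H'^bL'^{\mathrm T}=w_b$ for $1\le b\le a$, and $w_a^{\mathrm T}H'w_a=w_a^{\mathrm T}Hw_a$. This gives the remaining moments.

The construction with $-E$ replaces $A$ by its inverse on the range of $R$. It therefore replaces $G$ by $G^{-1}$.

In both parts the ranks involved are maximal, and hence locally constant. The pseudo-inverses and square roots are consequently smooth. □

**Lemma 5.** *Let $k\ge1$ and $T/T_k\not\to\infty$. Let $\vartheta$ and $\vartheta'$ have the same $\Omega,M_1,\dots,M_{k-1}$. Fix bounded slopes and unit error variances for units $2,\dots,n$. No test of $\vartheta$ against $\vartheta'$ for unit 1 is consistent along all sequences of loadings satisfying Condition 2 with $\mathcal D=\{1\}$.*

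**Proof.** *A prior on the loadings.* Set the intercepts to zero, and put
$$N=m(n-1),\qquad \varrho^2=s\Big/\sum_{l\ge2}\operatorname{tr}\Psi_l.$$
Under $\vartheta$, take $L_l=\varrho\Psi_l^{1/2}V_l$, where all rows of the $V_l$ are independent $N(0,H)$. Under $\vartheta'$, use $H'$ instead.

With prior probability tending to one, the convergence in Condition 2 holds to within $n^{-1/4}$, and $\max_{l\ge2}\|L_l\|^2\le1/\log n$. A test that is consistent along all admissible sequences is uniformly consistent on these sets. It therefore suffices to bound the total variation distance between the two mixtures away from one along a subsequence.

Adding periods can only increase that distance, so we may take $T=\lceil CT_k\rceil$. With $\gamma=\varrho^2\sqrt{TN}$, we then have

$$
T\le N,\qquad\gamma\to0,\qquad T\gamma^{2k}=O(1).
$$

Let $Z_0$ be the $T\times m$ data matrix of unit 1. Let $W_0$ be the $T\times N$ data matrix of the other units, each whitened by $\Psi_l^{-1/2}$. For $a=0$,

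$$
Z_a=U_aB_a+\text{noise},\qquad W_a=\varrho\,U_aU_{a+1}^{\mathrm T}+\text{noise}. \tag{6.4}
$$

Here $U_a$ has $N_a$ independent $N(0,\Phi_a)$ rows, with
$$N_0=T,\quad N_1=N,\quad \Phi_0=I_q,\quad \Phi_1=H,\quad B_0=L^{\mathrm T}.$$
The matrices $U_a$, $U_{a+1}$ and the two noise matrices are independent. The noise rows in $Z_0$ have covariance $\Psi$, and all other noise is standard normal.

*Successive rotations.* Suppose that (6.4) holds at stage $a$, conditionally on the past. The rows of $Z_a$ are then independent $N(0,\Sigma_a)$, where $\Sigma_0=\Omega$ and $\Sigma_a=I+B_a^{\mathrm T}\Phi_aB_a$ for $a\ge1$. Given $Z_a$, the matrix $U_a$ has mean $Z_a\Sigma_a^{-1}B_a^{\mathrm T}\Phi_a$ and independent rows with covariance

$$
\Phi_{a+2}=\Phi_a-\Phi_aB_a\Sigma_a^{-1}B_a^{\mathrm T}\Phi_a. \tag{6.5}
$$

Put $S_a=(Z_a^{\mathrm T}Z_a)^{1/2}$. Choose an orthogonal matrix $O_a$, depending only on $Z_a$, with $O_a^{\mathrm T}Z_a=(S_a,0)^{\mathrm T}$. The first $m$ rows of $\varrho O_a^{\mathrm T}U_a$ form $B_{a+1}^{\mathrm T}$, where

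$$
B_{a+1}=\varrho\big(\Phi_aB_a\Sigma_a^{-1}S_a+\Phi_{a+2}^{1/2}\xi_a\big) \tag{6.6}
$$

and $\xi_a$ is a standard normal $q\times m$ matrix. The other $N_{a+2}=N_a-m$ rows of $O_a^{\mathrm T}U_a$ form $U_{a+2}$, which is independent of $\xi_a$.

Split $W_a^{\mathrm T}O_a=(Z_{a+1},W_{a+1})$ after its first $m$ columns. Once $(Z_a,\xi_a)$ is added to the past, (6.4) holds at stage $a+1$.

Stop at $J=2k+2$, and call $(Z_a,\xi_a)_{a<J}$ the history. The data are a parameter-free function of the history and $(Z_J,W_J)$.

*Dependence on the moments.* Use a superscript $0$ for the solution of (6.5)–(6.6) with the same $S_a$ but with every $\xi_a$ set to zero. We claim that $\Sigma_a^0$ depends on the parameter point only through $\Omega,M_1,\dots,M_a$.

Put $Y_a=\Phi_a^0B_a^0$, so that $Y_0=L^{\mathrm T}$. The recursion reads

$$
B^0_{a+1}=\varrho Y_a(\Sigma^0_a)^{-1}S_a,\qquad
Y_a=\Phi_{a\bmod2}B_a^0-\sum_{b<a,\ b\equiv a\ (\mathrm{mod}\,2)}Y_b(\Sigma_b^0)^{-1}Y_b^{\mathrm T}B_a^0 .
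$$

Say that a matrix has degrees in $[u,v]$ if it has the form $\sum_{j=u}^vH^jL^{\mathrm T}C_j$. Induction gives the following degrees for $a\ge1$.

| | $B_a^0$ | $Y_a$ |
|---|---|---|
| $a$ odd | $[0,(a-1)/2]$ | $[1,(a+1)/2]$ |
| $a$ even | $[1,a/2]$ | $[0,a/2]$ |

Each product $Y_b^{\mathrm T}B_a^0$, with $b\le a$ of the same parity, involves only $M_1,\dots,M_a$. In particular, $LL^{\mathrm T}$ never occurs. The same induction therefore shows that the coefficients $C_j$ and the matrix $\Sigma_a^0=I+Y_a^{\mathrm T}B_a^0$ are functions of $\Omega,M_1,\dots,M_a$ and the $S_b$. This proves the claim.

*The history.* Put $\bar B_a=(N_a/T)^{1/4}B_a$. Then (6.6) becomes

$$
\bar B_{a+1}=\varrho(N_aN_{a+1})^{1/4}\Big\{\Phi_a\bar B_a\Sigma_a^{-1}\frac{S_a}{\sqrt{N_a}}+(N_aT)^{-1/4}\Phi_{a+2}^{1/2}\xi_a\Big\},
$$

and $\sqrt{N_a}(\Sigma_a-I)=\sqrt T\,\bar B_a^{\mathrm T}\Phi_a\bar B_a$ for $a\ge1$.

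The prefactor is at most $\sqrt\gamma$, and the last term in braces is $O_P(T^{-1/2})$. The $\Phi_a$ are bounded, and inductively $S_a/\sqrt{N_a}=O_P(1)$. The noiseless updates are Lipschitz on bounded sets, because $\Sigma_a\succeq I$ for $a\ge1$. Induction over the finitely many stages gives

$$
\bar B_a^0=O_P(\gamma^{a/2}),\qquad \|\bar B_a-\bar B_a^0\|+\|\Phi_a-\Phi_a^0\|=O_P\big(\sqrt{\gamma/T}\big). \tag{6.7}
$$

These bounds also hold when the recursion for $\vartheta'$ is run on a history generated under $\vartheta$.

For $a<k$, the matrices $\Sigma_a^0$ agree at the two points. For $a\ge k$, both satisfy $\sqrt{N_a}\|\Sigma_a^0-I\|=O_P(\sqrt T\gamma^k)=O_P(1)$. Together with (6.7), this yields
$$\sqrt{N_a}\,\|\Sigma_a-\Sigma_a'\|=O_P(1),\qquad a<J.$$

The $\xi_a$ have the same law under both points. The log likelihood ratio of the history is thus a sum of $J$ normal log likelihood ratios. Each has conditional mean and variance at most $CN_a\|\Sigma_a-\Sigma_a'\|^2$, with probability tending to one. Hence the sum is $O_P(1)$.

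For some constant $A$, the sum is at most $A$ with probability at least $1/2$ under $\vartheta$. The total variation distance between the two laws of the history is therefore at most $1-e^{-A}/2$.

*The remainder.* Since $J=2k+2$ is even, (6.7) gives $\sqrt T B_J=o_P(1)$. Given the history, replacing $Z_J$ by independent standard noise costs a divergence of at most
$$\tfrac12E\|U_JB_J\|_F^2\le CT\|B_J\|^2=o_P(1).$$
By Lemma 6, $W_J$ can then be replaced by standard noise at a total variation cost of $o(1)$.

Both replacements work under either parameter point. So the distance between the two laws of the data is at most $1-e^{-A}/2+o(1)$. □

**Lemma 6.** *Let $W=\varrho UV^{\mathrm T}+E$, where $U$, $V$ and $E$ are independent and $E$ is standard normal. Let $U$ and $V$ have at most $T$ and $N$ rows, respectively, each matrix having i.i.d. centred normal rows in $\mathbb R^q$ with bounded covariance. If $T\to\infty$, $T\le N$ and $\gamma=\varrho^2\sqrt{TN}\to0$, then the total variation distance between the laws of $W$ and $E$ tends to zero, uniformly in the covariances.*

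**Proof.** This is the standard second moment argument; compare Cai, Ma and Wu (2015). Write $U=G\Phi^{1/2}$ with $G$ standard normal. Condition on $\mathcal E=\{\|G\|_F^2\le2qT\}$, whose probability tends to one.

Given $G$, the $N'\le N$ columns of $W$ are independent $N(0,I+D)$, where $0\preceq D\preceq C\varrho^2GG^{\mathrm T}$. In particular, $\|D\|\le C\gamma$. Let $(G_*,D_*)$ be an independent copy of $(G,D)$. Gaussian integration gives

$$
1+\chi^2=E\big\{\det(I-DD_*)^{-N'/2}\mid\mathcal E,\mathcal E_*\big\}\le P(\mathcal E)^{-2}E\big\{\mathbf 1_{\mathcal E}\exp\big(CN\varrho^4\|G^{\mathrm T}G_*\|_F^2\big)\big\}.
$$

Given $G\in\mathcal E$, the matrix $G^{\mathrm T}G_*$ is a centred normal vector of dimension $q^2$, with covariance at most $2qT$ times the identity. The right side is therefore at most $P(\mathcal E)^{-2}(1-C\gamma^2)^{-q^2/2}$, which tends to one. □
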